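# The price of decentralisation in differentially private adversarial multi-agent bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M\ge2$ players who share $N\ge M$ arms, earn nothing when they collide, and must each be $\epsilon$-differentially private with respect to any single reward, where $\epsilon\le1$. Rewards are arbitrary but fixed in advance, and the players know their ranks and the horizon $T$. We determine the minimax regret up to factors polynomial in $N$ and $\log T$, with all rates capped at $T$.

Suppose rewards may differ between players and collisions are the only means of communication. The regret is then $\sqrt T/\epsilon^{1/4}+1/\epsilon$ if collisions are observed and need no protection, and $\sqrt{T/\epsilon}$ if they are protected like rewards. It falls to $\sqrt T+1/\epsilon$ if the players can broadcast private messages for free. The same additive rate holds without broadcasts when all players have the same rewards and $M<N$. Thus privacy and decentralisation can each be free alone and polynomially costly together.

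## 1. Introduction

In a multi-armed bandit problem, an agent repeatedly picks one of $N$ arms and sees the reward of that arm only. Liu and Zhao (2010) let $M$ agents face the same arms, as radios do when they share channels. Agents who pick the same arm interfere, so they have to learn and co-ordinate at once.

We allow the quality of an arm to vary with time and with the player. A table of numbers $x_{t,p,a}\in[0,1]$ is fixed before play. In round $t$, player $p$ picks an arm $a_{t,p}$ and observes a collision bit and a reward,

$$c_{t,p}=\mathbb I\{a_{t,q}=a_{t,p}\text{ for some }q\ne p\},\qquad r_{t,p}=(1-c_{t,p})\,x_{t,p,a_{t,p}}.\tag{1}$$

The table is *common* if its entries do not depend on $p$. Regret is measured against the best injective assignment $\sigma$ of arms to players:

$$R_T=\max_\sigma\sum_{t,p}x_{t,p,\sigma(p)}-\mathbb E\sum_{t,p}r_{t,p}.\tag{2}$$

Tossou and Dimitrakakis (2015) required each player's actions to be differentially private, and gave algorithms for common i.i.d. rewards. They asked whether private players can match the order of the non-private regret, and what a differentially private common signal would change. We answer both questions for arbitrary tables. For $1/T\le\epsilon\le1$, up to factors polynomial in $N$ and $\log T$, the minimax regret is as follows.

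| Tables | Communication | Regret | At $\epsilon=T^{-1/2}$ |
|---|---|---|---|
| general | private common signal | $\sqrt T+1/\epsilon$ | $T^{1/2}$ |
| general | unprotected collisions | $\sqrt T/\epsilon^{1/4}+1/\epsilon$ | $T^{5/8}$ |
| general | protected collisions | $\sqrt{T/\epsilon}$ | $T^{3/4}$ |
| common, $M<N$ | collisions, protected or not | $\sqrt T+1/\epsilon$ | $T^{1/2}$ |

The fourth root has a short explanation. Within $L$ rounds, fresh rewards can change the probability of a player's behaviour only by a relative amount $\epsilon L$. A collision used to report them therefore gains the team about $\epsilon L\cdot L$ and costs a constant. News that is useful for fewer than $\epsilon^{-1/2}$ rounds is not worth sending. The team behaves as if its feedback were delayed by that much.

Section 2 reviews earlier work and defines privacy. Section 3 states the main theorem and gives the algorithms, Section 4 gives the lower bounds, and Section 5 concludes. Every proof sketched in the text is given in full in the appendix.

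## 2. Related work

For stochastic rewards, Boursier and Perchet (2019) showed that deliberate collisions can carry bits. Wang et al. (2020) reached the centralised regret using one leader and several followers. We use both ideas. Boursier and Perchet (2024) survey the area, including player-dependent rewards.

For common adversarial rewards, Alatur et al. (2020) obtained regret of order $T^{2/3}$. Bubeck et al. (2020) obtained square-root regret for two players who observe collisions, and Gan (2026) obtained it without collision information. None of these algorithms is designed to be private.

For one player, privacy has an additive cost with stochastic rewards (Sajed and Sheffet, 2019; see Azize et al., 2025, for sharp constants) and with full information (Agarwal and Singh, 2017). For adversarial bandits, Asi et al. (2025) prove regret $O(\sqrt{NT/\epsilon}+1/\epsilon)$. We prove the first row of our table so that the comparison is self-contained. Our contribution is the other three rows.

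The closest trade-offs we know of are between regret and communication (Kanade et al., 2012), regret and switching (Altschuler and Talwar, 2018), and privacy and switching (Asi et al., 2024). Our hard tables use random signs that are constant on blocks, as is usual in that literature. Our lower bound also uses the product form of transcript probabilities, as McGregor et al. (2010) do for two-party privacy.

A player's observations depend on how the others react to it, so we define privacy interactively. A *feed* is a sequence of maps $F_t:[N]^t\to[0,1]\times\{0,1\}$. It gives a player's reward and collision bit in round $t$ as a function of that player's actions so far.

**Definition 1 (Private player)** *A policy is $(\epsilon,\gamma,\delta)$-private if the following holds for every set $A$ of action sequences. Whenever two feeds $F,F'$ differ only in the reward component of one map,*
$$\mathbb P_F(A)\le e^{\epsilon}\,\mathbb P_{F'}(A)+\delta.$$
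*Whenever they differ only in the collision component of one map, the same holds with $\gamma$ in place of $\epsilon$.*

The value $\gamma=\infty$ protects rewards only, as Tossou and Dimitrakakis do. The value $\gamma=\epsilon$ protects collisions equally. This is the relevant case when a collision can be recognised only through the reward.

Our algorithms use the binary counter of Dwork et al. (2010) and Chan et al. (2010), which rests on the following fact.

**Fact 1** *For $j\ge1$, let $j'$ be $j$ minus the largest power of two dividing $j$, and let $h=\lfloor\log_2T\rfloor+1$. For $j\le T$, the chain $j,j',j'',\dots$ reaches $0$ within $h$ steps. Every integer lies in at most $h$ of the intervals $(j',j]$ with $j\le T$.*

## 3. Private distributed adversarial bandits

Throughout, $2\le M\le N$, $T\ge2$ and $0<\epsilon\le1$. Each player knows the parameters and its own index, and has independent private coins. The players may also share a random string $\omega$. Since the other players know $\omega$, Definition 1 must hold for each of its values.

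If there is a *common signal*, every player may broadcast a message between rounds at no cost. Its messages count among its actions in Definition 1. The messages it hears form a third, unprotected component of its feed.

We write $A\lesssim B$ if $A\le(N\log_2T)^CB$ for an absolute constant $C$, and $A\asymp B$ if both directions hold. We put
$$g=\min\{1,\epsilon+\gamma\}.$$

**Theorem 2** *Let $\gamma\in[\epsilon,\infty]$ and $0\le\delta\le1/(60T)$. Let $R^*$ be the smallest worst-case regret of a team of $(\epsilon,\gamma,\delta)$-private players.*

*(i) For general tables and no common signal,*
$$R^*\asymp\min\Big\{T,\ \frac{\sqrt T}{(\epsilon g)^{1/4}}+\frac1\epsilon\Big\}.$$

*(ii) For general tables and a common signal, $R^*\asymp\min\{T,\sqrt T+1/\epsilon\}$.*

*(iii) For common tables, $M<N$ and no common signal, $R^*\asymp\min\{T,\sqrt T+1/\epsilon\}$.*

*The lower bounds allow a shared string. The upper bounds need none, and hold with $\delta=0$.*

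The theorem follows from Theorems 5, 8 and 10, Lemma 11, and the trivial bound $R_T\le MT$.

**Corollary 3** *Suppose the players see only their rewards and have no common signal. Suppose each must be $\epsilon$-private for arbitrary rewards in $[0,1]$. Then the minimax regret over tables with positive entries is $\asymp\min\{T,\sqrt{T/\epsilon}\}$.*

**Proof** Run the $(\epsilon/2,\epsilon/2,0)$-private policies of part (i), using $\mathbb I\{r_{t,p}=0\}$ as the collision bit. The lower bound is Theorem 10 with $\gamma=0$. ■

### 3.1 Sharing the arms by random assignments

We describe random assignments by points $z$ of a polytope $\mathcal P\subset\mathbb R^d_{\ge0}$. The product $z\circ w$ and quotients of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

*General tables.* Let $\mathcal P$ be the set of $N\times N$ doubly stochastic matrices, so $d=N^2$. Let $z^0$ be the uniform matrix, and pad the reward matrix $x_t$ with zero rows. To *play* $z$, the team uses $\omega$ to draw a permutation with marginals $z$, which exists by the Birkhoff–von Neumann theorem. Player $p$ *owns* row $p$. The observation vector $v_t$ has entry $r_{t,p}$ at each position $(p,a_{t,p})$ and zeros elsewhere. Put $\lambda=\theta=1$.

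*Common tables.* Let $d=2N$ and
$$\mathcal P=\Big\{(y,\mathbf 1-y):y\in[0,1]^N,\ \sum_ay_a=M\Big\}.$$
Let $z^0$ have $y_a=M/N$, and pad the reward vector $x_t$ with $N$ zeros. To play $z$, the team uses $\omega$ for systematic sampling (Madow, 1949):

1. Draw a uniform ordered pair $(a,a')$ of distinct arms.
2. Cut $[0,M)$ into half-open intervals whose lengths are the coordinates of $y$, beginning with $y_a$ and then $y_{a'}$.
3. For a uniform $\xi\in[0,1)$, select the $M$ arms whose intervals meet $\xi+\mathbb Z$. Deal them to the players in uniformly random order.

Player 1 owns the first $N$ coordinates. The vector $v_t$ has entry $r_{t,1}$ at position $a_{t,1}$ and zeros elsewhere. Put $\lambda=1/M$ and $\theta=N^{-3}$.

In both cases each round uses a fresh part of $\omega$. Playing $z$ causes no collision, earns $\langle z,x_t\rangle$ in expectation, and gives
$$\mathbb E\,v_t=\lambda\,z\circ x_t.\tag{3}$$
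For $z>0$, let $W_z$ be the space of vectors $w$ such that $z\circ w$ is parallel to the affine hull of $\mathcal P$. Let $\Pi_z$ be the orthogonal projection onto $W_z$. If $w\in W_z$ and $\|w\|_\infty\le1$, then $z\circ(\mathbf 1+w)\in\mathcal P$.

With common tables, one player can make a small adjustment of this kind alone.

**Lemma 4** *For common tables, let $w\in W_z$ and $\|w\|_\infty\le\theta$. While the others play $z$, player 1 can alter its own action so that there is no collision and the expected team reward is $\langle z\circ(\mathbf 1+w),x_t\rangle$ for every $x_t$.*

**Proof [Sketch]** Player 1 sometimes moves from an arm whose weight should fall to a free arm whose weight should rise. ■

### 3.2 Private anchored betting

The algorithm works in epochs. During an epoch it keeps a fixed *anchor* $z$. Half of the rounds are *probes*, which play $z$ and collect data. The other half are *bets* that the trend seen in the epoch will continue. The epoch stops once that trend is large. At this point the bets have earned enough to pay for computing and announcing a new anchor.

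The anchor moves by mirror ascent with the log-barrier (Foster et al., 2016; Wei and Luo, 2018), whose divergence is
$$B(u,z)=\sum_i\Big(\frac{u_i}{z_i}-1-\ln\frac{u_i}{z_i}\Big).$$
The bets exploit an identity for the square of a sum that is familiar in game-theoretic probability (Shafer and Vovk, 2001). The private statistics are plain per-arm sums, with zeros for unplayed arms as in Algorithm 2 of Tossou and Dimitrakakis.

The parameters are an even block length $L$, a pause bound $J$ and a grid width $\Lambda$. Set
$$b=\frac{2h+1}\epsilon,\qquad \ell=\ln(3N^2T^2),\qquad\Theta=2Nh\Lambda,\qquad\eta=\frac\theta{80\,\Theta}.$$
To compute a *release* $\operatorname{Rel}(v)$, the owner of each coordinate adds fresh Laplace noise of scale $b$. It rounds the result, randomly and without bias, to an adjacent multiple of $\Lambda$, and clips it to $[-(T+2)\Lambda,(T+2)\Lambda]$. Coordinates with no owner stay zero. Each released number fits in $h+2$ bits.

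**Algorithm 1** Private anchored betting

Start with $z=z^0$ and repeat the following epoch until time runs out.

1. Put $\Pi=\Pi_z$ and $S_0=S^{\rm stop}_0=S^{\rm bet}_0=0$.
2. For $j=1,2,\dots$:
   - Put $w=20\eta\,\Pi S^{\rm bet}_{j-1}$. If $\|w\|_\infty>\theta$, put $w=0$.
   - Split the next $L$ rounds, called block $j$, into pairs. In each pair, a fair coin from $\omega$ makes one round a probe and the other a bet.
   - Play $z$ in probes and $z\circ(\mathbf 1+w)$ in bets. For common tables, carry out the bets by Lemma 4.
   - Let $V_j$ be the sum of $v_t$ over the probes, and put $S_j=S_{j-1}+V_j$.
   - Put $S^{\rm stop}_j=S^{\rm stop}_{j'}+\operatorname{Rel}(S_j-S_{j'})$. Update $S^{\rm bet}_j$ in the same way with an independent release.
   - If $\|\Pi S^{\rm stop}_j\|>2\Theta$, go to step 3.
3. Put $\hat S=\operatorname{Rel}(S_j)$. Replace $z$ by the maximiser over $u\in\mathcal P$ of $\eta\langle u/z,\hat S\rangle-B(u,z)$.
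4. Pause for at most $J$ rounds. The length may depend only on when the epoch began and stopped.

We use two counters so that the noise in the bets is independent of the stopping times. With a common signal, the players broadcast every release and take $L=2$ and $J=0$.

### 3.3 Private anchored betting without a signal

Let $k=\lceil5\ell/g\rceil$. Player $p$ sends one bit to player $q$ in a *slot* of $k$ rounds, during which the team follows collision-free assignments known to $p$. To send 0, player $p$ follows them too. To send 1, it plays the arm of $q$. Player $q$ counts its collisions in the slot, adds Laplace noise of scale $2/g$, and reads 1 if the result exceeds $k/2$.

A zero therefore costs nothing to send. An *exchange* is a period of
$$Q=2M^2N(h+2)k$$
rounds in which the underlying assignment gives arm $p$ to player $p$. It suffices for every player to send $2N$ released numbers to every other player.

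**Algorithm 2** General tables ($L\ge6Q$, $J=L$)

Run Algorithm 1. After block $j$, each player knows only its own part of the two new releases.

1. All players begin block $j+1$ as though both releases were entirely zero and the epoch continued.
2. In the first $M(M-1)k$ bet rounds, each player sends every other player one bit. The bit says whether its part of either release is non-zero.
3. A player who sent or read a 1 spends the next $Q$ bet rounds on an exchange of the releases, and then corrects $w$.
4. Each player applies the stopping test to $S^{\rm stop}_j$. If it fires, the next $Q$ bet rounds are used to exchange $\hat S$. The current $L$ rounds then form the pause, and their probes are discarded.

**Algorithm 3** Common tables ($L=2$, $J=2Q$)

Player 1 runs Algorithm 1, and the other players play $z$.

1. From the start of each epoch, time is cut into windows of $(M-1)k$ rounds. Each window has one slot from player 1 to each other player. While the epoch runs, there are no collisions, so the bits are 0.
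2. When the epoch stops, player 1 waits for the next window and sends 1 to everybody.
3. It then sends $\hat S$ in an exchange, and all players update $z$. Steps 2 and 3 form the pause.

We begin with privacy.

**Theorem 5** *If $\gamma\ge\epsilon$, every player in Algorithms 1–3 is $(\epsilon,\gamma,0)$-private.*

**Proof** The probability of a given action sequence depends on the feed only through the observations along that sequence. Since $\delta=0$, it suffices to compare two fixed observation sequences.

Fix $\omega$ and all the player's coins except its Laplace variables. Its actions and messages are then functions of the noisy sums that it forms. Which observations enter each sum is determined by the earlier noisy sums. Hence their joint density is a product of Laplace densities.

By Fact 1, a reward enters at most $2h+1$ sums, so changing it changes the density by a factor of at most $e^{(2h+1)/b}=e^\epsilon$. A collision bit enters at most one sum, which gives a factor of at most $e^{g/2}\le e^\gamma$. The argument does not require any message to be read correctly. ■

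For the regret, call a run of Algorithm 1 *ideal* if two conditions hold. Releases are known immediately to all players. Every Laplace variable whose absolute value exceeds $\ell$ times its scale is replaced by zero.

**Lemma 6** *Suppose $\Lambda\ge b\ell$, $ML\le\Theta$ and $40MJ\le\theta\Theta$. Put $D=d(N+\ln T)$. Whatever is played in the pauses, the ideal run has*
$$R_T\le\frac{160D\Theta}{\lambda\theta}+\frac{M^2TL}\Theta+M(L+1)\ \lesssim\ \Lambda+\frac{TL}\Lambda.\tag{4}$$

**Proof [Sketch]** An epoch with final sum $S$ adds at most $(8\eta/\lambda)\|\Pi S\|^2$ to the mirror ascent bound. Its bets earn $(10\eta/\lambda)(\|\Pi S\|^2-\sum_j\|\Pi V_j\|^2)$ in expectation. If the epoch stops, then $\|\Pi S\|\ge\Theta$, and the surplus pays for the pause. ■

**Lemma 7** *In the ideal run, the expected number of blocks after which either counter has a non-zero release is at most $(hMT+2MNbT/L)/\Lambda$.*

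**Proof** A number $y$ is rounded to a non-zero value with probability at most $|y|/\Lambda$. The probe rewards total at most $MT/2$, and each enters at most $h$ releases of each counter. Each counter releases at most $MNT/L$ coordinates, and the noise in each has mean absolute value at most $b$. ■

**Theorem 8** *With suitable parameters, Algorithm 2 has regret $\lesssim\sqrt T(\epsilon g)^{-1/4}+1/\epsilon$. Algorithm 1 with a common signal has regret $\lesssim\sqrt T+1/\epsilon$, and so does Algorithm 3 on common tables with $M<N$. The same regret and privacy can be achieved without a shared string.*

**Proof [Sketch]** In Algorithm 2, Lemma 7 bounds the cost of communication by $\lesssim(T/\Lambda)\big(1/g+1/(\epsilon gL)\big)$. This balances (4) at $L\asymp(\epsilon g)^{-1/2}$. Algorithm 3 causes collisions only in pauses, which (4) already includes. ■

## 4. Lower bounds

In this section $\gamma\in[0,\infty]$ and $\delta\le1/(60T)$. Put
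$$L=\min\{T,\lfloor(\epsilon g)^{-1/2}\rfloor\}.$$
Since $\epsilon\le g\le1$, we have $L\ge1$, $\epsilon L\le1$ and $\epsilon gL^2\le1$.

Group the players into pairs $(p,q)=(2i-1,2i)$, called the *speaker* and the *listener*. Cut time into $\lfloor T/L\rfloor$ blocks of length $L$. Each pair has an independent uniform sign $s$ in each block, and $s=0$ in the leftover rounds. Its rewards are as follows.

| | arm $p$ | arm $q$ | other arms |
|---|---|---|---|
| speaker $p$ | $1/2+s/4$ | $1/2-s/4$ | $1/4$ |
| listener $q$ | $1$ | $1$ | $1/4$ |

If $M$ is odd, the last player has reward 1 on every arm.

Let $m_t$ be $1$ if the listener plays arm $q$, $-1$ if it plays arm $p$, and $0$ otherwise. Then
$$r_{t,p}+r_{t,q}\le\tfrac32+\tfrac14s\,m_t-\tfrac12c_{t,q}.\tag{5}$$
Indeed, if the listener collides, the pair earns at most $3/4$. If the listener is alone on an arm other than $p,q$, the pair earns at most $1$. Otherwise the listener earns $1$ and the speaker at most $1/2+sm_t/4$.

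The pair can thus profit only if the listener's action is correlated with the sign. The next lemma shows that the privacy constraints of the two players multiply.

**Lemma 9** *Suppose the players are $(\epsilon,\gamma,\delta)$-private and have no common signal. For one pair and one block, let $U=\sum_tm_t$ and $C=\sum_tc_{t,q}$. Then*
$$\mathbb E[sU]\le2\epsilon gL^2\,\mathbb E[C]+14L^2\delta.$$

**Proof [Sketch]** Compare with a listener from whom the block's collisions are hidden. That listener is uncorrelated with $s$. Subtracting its law expresses $\mathbb E[sU]$ through a product of two differences. The speaker's privacy bounds one of them, and the listener's privacy bounds the other. ■

**Theorem 10** *For every team of $(\epsilon,\gamma,\delta)$-private players without a common signal, some table with entries in $[1/4,1]$ gives*
$$R_T\ge\frac{\lfloor M/2\rfloor}{16}\sqrt{TL}\ \ge\ \frac{\lfloor M/2\rfloor}{23}\min\Big\{T,\frac{\sqrt T}{(\epsilon g)^{1/4}}\Big\}.$$

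**Proof** Combine (5) with Lemma 9 and $\epsilon gL^2\le1$. The terms in $\mathbb E[C]$ have a non-positive sum, so each pair earns in expectation at most
$$\tfrac32T+\tfrac72TL\delta\le\tfrac32T+\tfrac1{16}\sqrt{TL}.$$
The better of the pair's two assignments to its own arms earns $\frac32T+\frac L4|\sum_js_j|$. For $n$ uniform signs, $\mathbb E|\sum_js_j|\ge\sqrt{n/2}$ (Szarek, 1976). Here $n\ge T/(2L)$, so this assignment earns at least $\frac32T+\frac18\sqrt{TL}$ in expectation.

Different pairs use different arms. An unpaired player can be given arm $M$, where it earns the maximum possible. Sum over the pairs and fix the signs that give the largest regret. ■

The remaining terms of Theorem 2 come from standard arguments.

**Lemma 11** *Even with a common signal, the worst-case regret of $(\epsilon,\gamma,\delta)$-private players is at least*
$$\max\Big\{\frac{\sqrt T}6,\ \frac{\min\{T,1/\epsilon\}}{12M}\Big\}.$$
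*This holds over general tables, and over common tables if $M<N$.*

## 5. Conclusion and future work

For a fixed number of arms and rewards fixed in advance, we have found the optimal dependence of the regret on the horizon and on both privacy levels, up to logarithms, whenever $\epsilon\le1$ and $\gamma\ge\epsilon$. With common rewards, the players keep square-root regret down to $\epsilon=T^{-1/2}$, and a common signal does not improve the rate. With player-dependent rewards, the lack of a signal multiplies the $\sqrt T$ term by $(\epsilon g)^{-1/4}$.

Our bounds do not match in $M$ and $N$, and the correct dependence on them remains open. The separation uses rewards that change over time, so it says nothing about i.i.d. tables. It would also be useful to know what a secret key can achieve for players who trust each other and need privacy only from an outside observer.

## Appendix A. Collected proofs

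### A.1 Proof of Lemma 4

Write $z=(y,\mathbf 1-y)$. Since $w\in W_z$, we have $z\circ w=(\Delta,-\Delta)$ with
$$\sum_a\Delta_a=0,\qquad|\Delta_a|\le\theta\min\{y_a,1-y_a\}.$$
Assume $\Delta\ne0$, and let $H=\sum_a\Delta_a^+=\sum_a\Delta_a^-$. Put
$$\rho_{aa'}=\frac{\Delta_a^-\Delta_{a'}^+}H\le\min\{\Delta_a^-,\Delta_{a'}^+\}\le\theta\min\{y_a,1-y_{a'}\}.$$

Let $E_{aa'}$ be the event that the pair drawn is $(a,a')$, player 1 is dealt $a$, and $a'$ is not selected. Given that pair, $a$ is selected and $a'$ is not exactly when $\max\{0,y_a+y_{a'}-1\}\le\xi<y_a$. Therefore
$$\mathbb P(E_{aa'})=\frac{\min\{y_a,1-y_{a'}\}}{MN(N-1)}\ge\rho_{aa'}.$$

These events are disjoint, and player 1 can recognise them from $\omega$. On $E_{aa'}$ it moves to $a'$ with probability $\rho_{aa'}/\mathbb P(E_{aa'})$. This causes no collision. The probability that arm $a$ is occupied changes by $\sum_{a'}(\rho_{a'a}-\rho_{aa'})=\Delta_a$. ■

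### A.2 Proof of Lemma 6

**Size of the sums.** In the ideal run, clipping never binds. Every released coordinate is unbiased and has error at most $b\ell+\Lambda\le2\Lambda$. By Fact 1 and $\sqrt d\le N$, each of $S_j^{\rm stop}$, $S_j^{\rm bet}$ and $\hat S$ lies within $\Theta$ of the sum it estimates.

At the start of block $j$ we have $\|\Pi S^{\rm stop}_{j-1}\|\le2\Theta$. Hence $\|\Pi S_{j-1}\|\le3\Theta$ and $\|\Pi S^{\rm bet}_{j-1}\|\le4\Theta$. Thus $\|w\|_\infty\le80\eta\Theta=\theta$, and $w$ is never reset to zero.

For an epoch, let $S$ be its sum after its last complete block. Since $\|V_j\|\le ML/2\le\Theta$, an epoch that stops satisfies $\Theta\le\|\Pi S\|\le4\Theta$. Consequently
$$\|\Pi\hat S\|\le\min\{5\Theta,\,2\|\Pi S\|\}.\tag{6}$$
If the last epoch does not stop, put $\hat S=S$ and perform step 3 for the analysis only. Then (6) holds for this epoch too.

Below, sums over blocks run over the complete blocks of all epochs, and $X_j$ is the sum of $x_t$ over block $j$. The anchor, the starting time of a block, and whether the block fits before the horizon are all determined before it begins. By (3),
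$$\mathbb E[V_j\mid\text{past}]=\tfrac\lambda2\,z\circ X_j.\tag{7}$$
Only finitely many anchors can occur, and all are positive. All expectations below are therefore finite.

**The anchors.** Let $u^*\in\mathcal P$ represent the best assignment, and put $u=(1-1/T)u^*+z^0/T$. Replacing $u^*$ by $u$ loses at most $M$ in total. Each ratio $u_i/z_i^0$ lies in $[1/T,N]$, so $B(u,z^0)\le D$.

Let $z^+$ be the anchor after $z$, and put $\zeta=(z^+-z)/z\in W_z$. The maximiser $z^+$ is positive. First-order optimality on the affine hull of $\mathcal P$ gives
$$\eta\Big\langle\frac{u-z^+}z,\hat S\Big\rangle=\Big\langle u-z^+,\frac{\mathbf 1}z-\frac{\mathbf 1}{z^+}\Big\rangle=B(u,z)-B(u,z^+)-B(z^+,z).$$
Put $\alpha=\eta\Pi\hat S$. By (6), $\|\alpha\|_\infty\le1/16$. Since $\zeta\in W_z$,
$$\eta\langle\zeta,\hat S\rangle-B(z^+,z)=\sum_i\big(\alpha_i\zeta_i-\zeta_i+\ln(1+\zeta_i)\big)\le\sum_i\big(-\alpha_i-\ln(1-\alpha_i)\big)\le\|\alpha\|^2.$$
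The first inequality maximises each term over $\zeta_i>-1$. Add the last two displays, sum over epochs, and use (6):
$$\sum_{\rm epochs}\Big\langle\frac{u-z}z,\hat S\Big\rangle\le\frac D\eta+4\eta\sum_{\rm epochs}\|\Pi S\|^2.$$

The randomness in $\hat S$ is drawn after the decision to stop. We may thus replace $\hat S$ by $S$ in expectation. By (7),
$$\mathbb E\sum_{\rm blocks}\langle u-z,X_j\rangle\le\frac{2D}{\lambda\eta}+\frac{8\eta}\lambda\,\mathbb E\sum_{\rm epochs}\|\Pi S\|^2.\tag{8}$$

**The bets.** Let $G$ be the expected amount by which the team's reward in complete blocks exceeds $\sum_{\rm blocks}\langle z,X_j\rangle$. Then
$$G=\mathbb E\sum_{\rm blocks}\ \sum_{t\text{ a bet}}\langle w,z\circ x_t\rangle.$$

Condition on the coins that choose the probes, the assignments drawn in probes, and the randomness used for $S^{\rm stop}$ and $\hat S$. These determine all epochs, anchors, block times and sums $S_j$, because observations from bets are never used. They are independent of the noise and rounding coins used for $S^{\rm bet}$. Hence $w$ has conditional mean $20\eta\,\Pi S_{j-1}$, and we may substitute this vector for $w$.

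The substituted vector is determined before block $j$. Each round of the block is a bet with probability $1/2$. By (7),
$$G=20\eta\,\mathbb E\sum_{\rm blocks}\langle\Pi S_{j-1},\tfrac12z\circ X_j\rangle=\frac{20\eta}\lambda\,\mathbb E\sum_{\rm blocks}\langle\Pi S_{j-1},V_j\rangle.$$
Now use the identity
$$2\langle\Pi S_{j-1},V_j\rangle=\|\Pi S_j\|^2-\|\Pi S_{j-1}\|^2-\|\Pi V_j\|^2.$$
There are at most $T/L$ blocks and $\|V_j\|\le ML/2$, so
$$G\ge\frac{10\eta}\lambda\Big(\mathbb E\sum_{\rm epochs}\|\Pi S\|^2-\frac{M^2TL}4\Big).\tag{9}$$

**The total.** Let $n$ be the number of epochs that stop. The pauses cost at most $MJn$, and a final incomplete block costs at most $ML$. By (8) and (9),
$$R_T\le\frac{2D}{\lambda\eta}+\frac{5\eta M^2TL}{2\lambda}+M(L+1)+\mathbb E\Big[MJn-\frac{2\eta}\lambda\sum_{\rm epochs}\|\Pi S\|^2\Big].$$
Each epoch that stops contributes at least $2\eta\Theta^2=\theta\Theta/40\ge MJ$ to the subtracted term. The last expectation is therefore non-positive. Substituting $\eta=\theta/(80\Theta)$ and using $\theta\le\lambda$ gives (4). ■

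### A.3 Proof of Theorem 8

Replace by zero every Laplace variable whose absolute value exceeds $\ell$ times its scale, including those used to read bits. The modified run draws at most $3N^2T$ Laplace variables, and each is replaced with probability $e^{-\ell}$. It therefore differs from the true run with probability at most $1/T$, which changes the regret by at most $M$. In the modified run every bit is read correctly, since $2\ell/g<k/2$.

**Common signal.** Take $L=2$, $J=0$ and $\Lambda=b\ell+\sqrt T$. The modified run is ideal and the conditions of Lemma 6 hold. The regret is $\lesssim\sqrt T+1/\epsilon$.

**Algorithm 3.** A pause lasts at most $2(M-1)k+Q\le2Q=J$ rounds. Its length is determined by when the epoch began and stopped. Outside pauses, the modified run coincides with the ideal run.

Take $\Lambda=b\ell+20N^3J+\sqrt T$. Then $\theta\Theta\ge40NJ$, so Lemma 6 applies. Since $J\lesssim1/g\le1/\epsilon$, the regret is $\lesssim\sqrt T+1/\epsilon$.

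**Algorithm 2.** Take
$$L=J=6Q\big\lceil\sqrt{g/\epsilon}\,\big\rceil,\qquad\Lambda=b\ell+20L+\sqrt{TL}.$$
Then $\Theta\ge40NL$, so Lemma 6 applies. As $1/g\le Q\lesssim1/g$ and $g\ge\epsilon$, we have
$$(\epsilon g)^{-1/2}\le L\lesssim(\epsilon g)^{-1/2}\le1/\epsilon.$$

A block has at least $3Q$ bet rounds, so all communication fits into them and no probe is disturbed. Using the same randomness, the modified run and the ideal run thus have the same releases, anchors and epochs.

Consider a block that is not a pause. If it opens an epoch, or if the preceding releases are zero, the two runs take the same actions in it. Otherwise they differ in at most $2Q$ rounds. By Lemma 7, the additional regret is at most
$$\frac{2MQ}\Lambda\Big(hMT+\frac{2MNbT}L\Big)\lesssim\frac{TL}\Lambda.$$
Here we used $Q\le L$ and $Qb/L\le(2h+1)(\epsilon g)^{-1/2}\le(2h+1)L$. Together with (4), the regret is
$$\lesssim\Lambda+\frac{TL}\Lambda\lesssim\frac1\epsilon+\frac{\sqrt T}{(\epsilon g)^{1/4}}.$$

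**Removing the shared string.** We use the non-constructive argument of Newman (1991).

First let each player replace every reward $r$ by a private Bernoulli($r$) bit before using it. This preserves privacy. The run on a table $x$ is then distributed as the run on a random binary table with independent entries and mean $x$. If $x$ is common, the binary table can be taken common too, because at most one player receives each entry. The expected reward is unchanged, and the value of the best assignment can only increase in expectation. It thus suffices to treat binary tables, of which there are at most $2^{MNT}$.

For a fixed table and string, the regret lies in $[-MT,MT]$. Draw $n=2M^3NT^3$ strings independently. By Hoeffding's inequality, their average regret on a given table exceeds its mean by more than 1 with probability at most $e^{-MNT}$. By a union bound, some list of $n$ strings is within 1 of the mean, or below it, for all binary tables at once. Build this list into the policies.

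Player 1 draws a uniform index and sends it to the others in $(M-1)k\lceil\log_2n\rceil\lesssim1/\epsilon$ initial rounds. Some bit is misread with probability at most $Te^{-\ell}\le1/T$. The team then runs the algorithm on the remaining table, padded with zeros to length $T$. The initial slots use collision bits that enter no other sum, so the proof of Theorem 5 still applies. ■

### A.4 Proof of Lemma 9

Fix $\omega$ and all signs other than $s$. It suffices to prove the bound under this conditioning. Let $\tau$ be the sequence of joint actions from round 1 to the end of the block. Together with $s$, it determines every observation. Sums below run over $\tau$.

**Product form.** For $0\le j\le L$, define experiment $j$ as follows. The listener gets its true observations before the block and in the first $j$ rounds of the block. In later rounds it gets its table entry for the arm it played, with collision bit 0. Everybody else always gets true observations. Experiment $L$ is the real game.

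The players' coins are independent, so the probability of $\tau$ in experiment $j$ factors as
$$f_s(\tau)\,\varphi_j(\tau).$$
Here $\varphi_j(\tau)$ is the probability that the listener produces its part of $\tau$ when given the corresponding observations. The factor $f_s(\tau)$ is the product of the same probabilities for the other players. The factor $\varphi_j$ does not depend on $s$, because the listener's table does not.

In experiment 0, nothing before the block depends on $s$. Within the block, the listener's observations depend only on its own actions. Hence the law of $U$ in this experiment does not depend on $s$, and $\sum U(f_+-f_-)\varphi_0=0$. It follows that
$$\mathbb E[sU]=\frac12\sum U\,(f_+-f_-)(\varphi_L-\varphi_0)\le\frac L2\sum|f_+-f_-|\,|\varphi_L-\varphi_0|.\tag{10}$$

To apply Definition 1 to a player, fix the coins of all the others. The rest of the experiment is then a feed for that player, and $\tau$ is a function of that player's actions. Changing what the player observes does not change this function. Averaging over the fixed coins shows that the inequalities of Definition 1 hold for events concerning $\tau$.

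**The speaker.** Flipping $s$ changes the reward component of the speaker's feed in $L$ rounds. Apply Definition 1 $L$ times and use $\epsilon L\le1$. For each $j$ and each $s$,
$$\sum\big(f_s-e^{\epsilon L}f_{-s}\big)^+\varphi_j\le eL\delta.$$
Let $\bar f=(f_++f_-)/2$. Since $e^{\epsilon L}-1\le2\epsilon L$, we have pointwise
$$|f_+-f_-|\le2\epsilon L\,\bar f+\big(f_+-e^{\epsilon L}f_-\big)^++\big(f_--e^{\epsilon L}f_+\big)^+.$$
Multiply by $|\varphi_L-\varphi_0|$, and bound this factor by $\varphi_L+\varphi_0$ in the last two terms. This gives
$$\sum|f_+-f_-|\,|\varphi_L-\varphi_0|\le2\epsilon L\sum\bar f\,|\varphi_L-\varphi_0|+4eL\delta.\tag{11}$$

**The listener.** Let $P_j=\bar f\varphi_j$, which is the law of $\tau$ in experiment $j$ with a uniform sign. Let $E_j$ be the event that the listener shares its arm in the $j$-th round of the block. Outside $E_j$ we have $\varphi_j=\varphi_{j-1}$. Also $P_j(E_j)=P_L(E_j)$, because experiments $j$ and $L$ agree through that round. Let $A=\{\varphi_j>\varphi_{j-1}\}\subseteq E_j$.

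If $g=1$, then $P_j(A)-P_{j-1}(A)\le gP_j(E_j)$ trivially. Otherwise $g=\epsilon+\gamma$. The listener's feeds in experiments $j$ and $j-1$ differ in one map. Changing first its reward component and then its collision component gives
$$P_j(A)\le e^gP_{j-1}(A)+(1+e^\epsilon)\delta.$$
Hence $P_j(A)-P_{j-1}(A)\le(1-e^{-g})P_j(A)+4\delta$. In both cases,
$$\sum\bar f\,|\varphi_j-\varphi_{j-1}|=2\big(P_j(A)-P_{j-1}(A)\big)\le2gP_L(E_j)+8\delta.$$
Summing over $j=1,\dots,L$,
$$\sum\bar f\,|\varphi_L-\varphi_0|\le2g\,\mathbb E[C]+8L\delta.\tag{12}$$

By (10), (11) and (12),
$$\mathbb E[sU]\le2\epsilon gL^2\,\mathbb E[C]+(8\epsilon L+2e)L^2\delta.$$
Finally, $8\epsilon L+2e\le14$. ■

### A.5 Proof of Lemma 11

We use tables determined by numbers $s_t\in\{-1,0,1\}$.

- For general tables, take those of Section 4, with $s_t$ for the first pair and $s=0$ for the other pairs. Let $m_t$ be that of the first pair.
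- For common tables, let arms $1,\dots,M-1$ pay 1. Let arms $M$ and $M+1$ pay $1/2+s_t/4$ and $1/2-s_t/4$, and let the rest pay 0. Put $m_t=\mathbb I\{\text{arm }M\text{ is played}\}-\mathbb I\{\text{arm }M+1\text{ is played}\}$.

In each case there is a constant $\beta$ such that the team earns at most $\beta+s_tm_t/4$ in round $t$, while some fixed assignment earns $\beta T+|\sum_ts_t|/4$. In the first case this follows from (5). In the second, $\beta=M-1/2$, because the team earns at most $M-1$ when it plays both or neither of arms $M$ and $M+1$. Therefore the worst-case regret is at least
$$\tfrac14\,\mathbb E\Big|\sum_ts_t\Big|-\tfrac14\sum_t\mathbb E[s_tm_t]$$
for any distribution of the $s_t$.

If the $s_t$ are independent uniform signs, then $\mathbb E[s_tm_t]=0$. The regret is at least $\frac14\sqrt{T/2}\ge\sqrt T/6$.

Next let $n=\lceil\min\{T,1/\epsilon\}/M\rceil$. Let $s_t$ equal one uniform sign $s$ for $t\le n$, and $0$ afterwards. The first $n$ joint actions depend only on the first $n-1$ rounds of observations. Flipping $s$ in those rounds takes at most $M(n-1)\le\min\{T,1/\epsilon\}$ changes, each of one player's reward map in one round.

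The two laws of these actions thus satisfy $P_+(A)\le eP_-(A)+e/60$ for every event $A$. Their total variation distance is at most $1-1/e+1/60<2/3$. Hence $\mathbb E[sm_t]\le2/3$ for $t\le n$, and the regret is at least $n/12$. ■
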